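# Redundant inequalities that restore the robust alternative theorem, with applications to robust multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear matrix inequality alternative theorem for a solvable robust linear system with compact spectrahedral uncertainty fails when the characteristic cone is not closed. We ask how many redundant linear inequalities must be appended to restore it. If the matrix inequalities describing the uncertainty have total order $m$, then either no finite number suffices or $m^{O(m^2)}$ do. For large $m$, a single robust constraint describing a Euclidean ball can require a finite number as large as $m^{\Omega(m^2)}$. We then show that $m^{\Theta(m^2)}$ is also the largest finite number of weakly Pareto solutions that can lack an optimality certificate in a robust linear problem with at most $m^2$ objectives.

*Keywords:* Alternative theorem; Characteristic cone; Redundant inequality; Linear matrix inequality; Multiobjective optimization

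## 1. Introduction

Consider the *robust* linear inequality system (see [2])

$$x\in\mathbb R^n,\quad a_j(u_j)^\top x\le b_j(u_j),\quad \forall u_j\in U_j,\ j=1,\dots,q, \tag{SR}$$

with affine data $a_j(u_j)=a_j^0+\sum_i u_j^ia_j^i$ and $b_j(u_j)=b_j^0+\sum_i u_j^ib_j^i$. We always assume that its solution set $X$ is nonempty and that the uncertainty sets are nonempty *compact spectrahedra*

$$U_j=\Big\{u_j\in\mathbb R^{s_j}\ \Big|\ A_j^0+\sum_{i=1}^{s_j}u_j^iA_j^i\succeq0\Big\}, \tag{1.1}$$

where the $A_j^i$ are real symmetric $(m_j\times m_j)$ matrices. We call $m:=m_1+\dots+m_q$ the *order* of the system. Its *characteristic cone* is

$$C:=\operatorname{cone}\big(\{(0,1)\}\cup\{(a_j(u_j),b_j(u_j))\mid u_j\in U_j,\ j=1,\dots,q\}\big).$$

Let $(\wp_l,r_l)\in\mathbb R^n\times\mathbb R$, $l=1,\dots,p$. Under a hypothesis that makes $C$ closed, Chuong's robust alternative theorem [4, Theorem 2.1] asserts that exactly one of the following is true:

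(i) some $x\in X$ satisfies $\wp_l^\top x<r_l$ for all $l$;

(ii) there are $\nu_l\ge0$ with $\sum_l\nu_l=1$, and $\lambda_j\in\mathbb R^{s_j+1}$ with $\lambda_j^0\ge0$, such that

$$\sum_l\nu_l\wp_l+\sum_j\sum_{i=0}^{s_j}\lambda_j^ia_j^i=0,\qquad \sum_l\nu_lr_l+\sum_j\sum_{i=0}^{s_j}\lambda_j^ib_j^i\le0,\qquad \sum_{i=0}^{s_j}\lambda_j^iA_j^i\succeq0\ \ \forall j.$$

Without closedness both statements can fail [5]. Closedness, however, depends on how $X$ is described. Call a linear inequality that holds on $X$ a *cut*. Appending a cut to (SR) leaves $X$ unchanged and adds one nonnegative multiplier to (ii). We define the *repair number* $\rho\in\{0,1,\dots,\infty\}$ as the least number of cuts after which the alternative holds for all data $(\wp_l,r_l)$. The value $\infty$ already occurs for $m=3$ (Example 2.6). Our question is: *if finitely many cuts suffice, how many can be needed?*

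Adding redundant constraints is a known way of regaining strong duality [18], closely related to facial reduction [3]. Criteria for closedness of a linear image of a cone are given in [12,14], and the nonclosed images of the semidefinite cone are studied in [11]. Netzer [13] showed that finitely many faces can be deleted from a projected spectrahedron, at the cost of a $2\times2$ block for each. The closest quantitative result that we know is due to Fawzi and Safey El Din [7]. It implies that a convex body projected from a spectrahedron of order $m$ has at most $2^{O(m^2)}$ vertices, which is also the growth rate of the algebraic degree of semidefinite programming. We know of no earlier estimate of the largest finite repair number.

Section 2 shows that this number is $2^{\Theta(m^2\log m)}$, so it grows faster than the bound of [7]. Section 3 applies the same tools to the weakly Pareto solutions that statement (ii) fails to certify.

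## 2. Redundant inequalities for the robust alternative theorem

We write $\operatorname{cl}$ for closure, $\operatorname{cone}$ for convex conical hull, $\|\cdot\|_F$ for the Frobenius norm and $\#$ for cardinality. The symmetric $(\mu\times\mu)$ matrices form the space $\mathbb S^\mu$, and $O(k)$ is the orthogonal group. For a subspace $\mathcal L\subset\mathbb S^\mu$, put $\mathcal L_+:=\{Y\in\mathcal L\mid Y\succeq0\}$. A cone has a *lift of order $\mu$* if it equals $\pi(\mathcal L_+)$ for such an $\mathcal L$ and a linear map $\pi$.

Our main theorem determines the largest finite repair number up to a constant factor in the exponent.

**Theorem 2.1** (*Number of Redundant Inequalities*). *There are absolute constants $c_1,c_2,m_0>0$ with the following properties.*

(a) *Every system* (SR) *of order $m\ge2$ satisfies either $\rho=\infty$ or $\rho\le m^{c_2m^2}$.*

(b) *For every $m\ge m_0$ there is a system* (SR) *of order $m$, with $q=1$ and $n\le m^2$, such that $X$ is the Euclidean unit ball and*
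$$m^{c_1m^2}\le\rho<\infty .$$

The proof uses four lemmas. The first turns the question into a count of extreme rays. Let $L:=\operatorname{cl}C\cap(-\operatorname{cl}C)$, let $\Pi$ be the orthogonal projection onto $L^\perp$, and put

$$T:=\operatorname{cl}C\cap L^\perp=\operatorname{cl}\Pi C .$$

The cone $T$ is closed and pointed, and $\operatorname{cl}C=T+L$. Let $E$ be the set of unit vectors that span an extreme ray of $T$ and do not belong to $\Pi C$.

**Lemma 2.2.** *The cone $C$ has a lift of order $\mu:=m+q+1\le3m$. Moreover,*
$$\#E\le\rho\le\#E+\dim L+1,$$
*and $\rho=\#E$ if $L=\{0\}$.*

**Proof.** Since $U_j$ is nonempty and compact, $\sum_{i\ge1}\lambda_j^iA_j^i\succeq0$ forces $\lambda_j^i=0$ for all $i\ge1$. Hence the vectors $\lambda_j$ with $\lambda_j^0\ge0$ and $\sum_{i\ge0}\lambda_j^iA_j^i\succeq0$ are exactly the nonnegative multiples of the vectors $(1,u_j)$, $u_j\in U_j$. For the same reason, the matrix

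$$\operatorname{diag}\Big(\lambda_0,\ \lambda_1^0,\ \sum_{i\ge0}\lambda_1^iA_1^i,\ \dots,\ \lambda_q^0,\ \sum_{i\ge0}\lambda_q^iA_q^i\Big),\qquad\lambda_0\in\mathbb R,$$

determines all the multipliers. Sending it to $\lambda_0(0,1)+\sum_{j,i}\lambda_j^i(a_j^i,b_j^i)$ gives the required lift.

For $\nu$ in the unit simplex, put $z_\nu:=-\sum_l\nu_l(\wp_l,r_l)$. By separation, (i) fails exactly when $\sum_l\nu_l(\wp_l^\top x-r_l)\ge0$ on $X$ for some such $\nu$. The generalized Farkas lemma [8] says that $a^\top x\le b$ holds on $X\neq\emptyset$ if and only if $(a,b)\in\operatorname{cl}C$. Therefore

$$\text{(i) fails}\iff\exists\nu:\ z_\nu\in\operatorname{cl}C,\qquad\quad \text{(ii) holds}\iff\exists\nu:\ z_\nu\in C. \tag{2.1}$$

So the alternative holds for all data if and only if $C$ is closed; for necessity, take $p=1$. Thus $\rho$ is the least number of vectors $z_i$ with $C+\operatorname{cone}\{z_i\}=\operatorname{cl}C$.

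For such vectors, $T=\Pi C+\operatorname{cone}\{\Pi z_i\}$. In a corresponding decomposition of $z\in E$, every term lies on the ray of $z$, and so the term from $\Pi C$ is zero. Hence some $\Pi z_i$ spans that ray, and $\rho\ge\#E$. Conversely, $T$ is generated by its extreme rays, so $\operatorname{cl}C=C+L+\operatorname{cone}E$. Finally, $L$ is the conical hull of $\dim L+1$ vectors, and none is needed if $L=\{0\}$. $\square$

Closures of projected spectrahedra are again projected spectrahedra [9]. We need a version that does not increase the order, and include its facial reduction proof.

**Lemma 2.3.** *If a cone $S$ has a lift of order $\mu$ and $\operatorname{cl}S$ is pointed, then $\operatorname{cl}S$ has a lift of order $\mu$.*

**Proof.** We may assume $S\ne\{0\}$. Among all cones with closure $\operatorname{cl}S$, choose one with a lift $\pi(\mathcal L_+)$ of least order. Then $\mathcal L$ contains some $Y_1\succ0$. Otherwise we could restrict to the largest range of a member of $\mathcal L_+$.

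Suppose that $\pi(Y_0)=0$ for some nonzero $Y_0\in\mathcal L_+$. The matrix $Y_0$ is singular, since otherwise $\pi(\mathcal L_+)$ would be a subspace. Let the columns of $P$ be a basis of $\ker Y_0$.

If $Y\in\mathcal L$, $P^\top YP\succeq0$ and $\varepsilon>0$, then $Y+\varepsilon Y_1+\tau Y_0\succ0$ for large $\tau$. Hence $\pi(Y)\in\operatorname{cl}S$. By pointedness, $P^\top YP=0$ implies $\pi(Y)=0$, so $\pi$ factors through $Y\mapsto P^\top YP$. The cone
$$\{\pi(Y)\mid Y\in\mathcal L,\ P^\top YP\succeq0\}$$
therefore has a lift of smaller order and has closure $\operatorname{cl}S$, a contradiction.

Thus $\ker\pi\cap\mathcal L_+=\{0\}$, and $\pi(\mathcal L_+)$ is closed [16, Theorem 9.1]. Padding with zeros gives order $\mu$. $\square$

The exact certificates of semidefinite infeasibility in [12,15] involve up to about $m$ matrices, and so about $m^3$ unknowns. The next lemma keeps only one system of vectors, in the spirit of the reformulations in [12], and replaces the other unknowns by rank conditions.

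Let $\mathbb S$ be the space of symmetric block diagonal matrices with prescribed block sizes $\mu_i$, where $\sum_i\mu_i^2\le N$. A *vanishing condition* on $y\in\mathbb R^N$ is a statement

$$\forall Y\in\mathbb S:\qquad Y\succeq0,\ \ \Psi_y(Y)=0\ \Longrightarrow\ \psi_y(Y)=0, \tag{2.2}$$

where $\Psi_y,\psi_y$ are vector-valued linear maps whose coefficients are polynomials of degree at most two in $y$.

**Lemma 2.4.** *There is an absolute constant $c_0$ such that, for $N\ge2$, every subset of $\mathbb R^N$ defined by equations of degree at most two and by two vanishing conditions has at most $N^{c_0N}$ connected components.*

**Proof.** For vectors $g_1,g_2,\dots$, each supported in a single block, put
$$\mathcal M_h:=\{Y\in\mathbb S\mid\Psi_y(Y)=0,\ Yg_1=\dots=Yg_h=0\}.$$
We claim that (2.2) holds if and only if there are integers $0=h_0<\dots<h_t$, with $t\ge0$, and vectors $g_1,\dots,g_{h_t}$, at most $\mu_i$ of them in block $i$, such that

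$$\sum_{j\le h_e}g_j^\top Yg_j=0\ \text{ on }\mathcal M_{h_{e-1}}\quad(e=1,\dots,t),\qquad\quad\psi_y=0\ \text{ on }\mathcal M_{h_t}. \tag{2.3}$$

If (2.3) holds, every positive semidefinite member of $\mathcal M_{h_{e-1}}$ belongs to $\mathcal M_{h_e}$, and (2.2) follows.

Conversely, assume (2.2). Suppose that independent vectors $g_1,\dots,g_h$ have been chosen, and let $V$ be their orthogonal complement. If $V=\{0\}$, or if some member of $\mathcal M_h$ is positive definite on $V$, then $\mathcal M_h$ is spanned by its positive semidefinite members. So $\psi_y$ vanishes on it, and we stop.

Otherwise, separation gives a nonzero $W\in\mathbb S$ with $W\succeq0$, with range in $V$, and orthogonal to $\mathcal M_h$. Write $W=\sum_{h<j\le h'}g_jg_j^\top$ by a blockwise spectral decomposition, and continue with $h'$. The vectors remain independent, so the process stops. This proves the claim.

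For each of the two vanishing conditions, there are at most $(2N+1)^N$ ways to choose the integers $h_e$ and the blocks of the vectors. Fix these choices. The vectors of one condition have at most $N$ coordinates in total, so together with $y$ there are at most $3N$ unknowns.

Each of the at most $N+1$ statements in (2.3) has the form $\ker B\subset\ker B'$. Equivalently, appending the rows of $B'$ to $B$ does not change the rank. These matrices have at most $N$ columns, and their entries have degree at most two in the unknowns. The rank of a real matrix $B$ is determined by which coefficients of the characteristic polynomial of $B^\top B$ vanish. Combine the given equations into one sum of squares. Then the set of admissible unknowns is a union of sign conditions on at most $4N(N+1)+1\le7N^2$ polynomials of degree at most $4N$.

By [1], the sign conditions on $\alpha$ polynomials of degree at most $\delta$ in $\beta$ variables have altogether at most
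$$\sum_{j\le\beta}\binom\alpha j4^j\,\delta(2\delta-1)^{\beta-1}\le(10\alpha\delta)^\beta$$
connected components. Projection onto $y$ does not increase the number of components. Summing over the fixed choices gives the bound $(2N+1)^{2N}(280N^3)^{3N}$. $\square$

The last lemma provides a matrix equation with very many real solutions. We count them by integral geometry, as in [6].

**Lemma 2.5.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ and $d:=k(k-1)/2$. There are $Q_1,\dots,Q_k\in O(k)$ and a subspace $\mathcal W\subset\mathbb R^{k\times k}\times\mathbb R^{k\times k}$ of codimension $d$ such that, with*
$$f(Z):=Q_kZ\,Q_{k-1}Z\cdots Q_1Z,\qquad\Gamma:=\{(Z,f(Z))\mid Z\in O(k)\},$$
*the set $\Gamma\cap\mathcal W$ is finite and has at least $(c\,k^{1/24})^d$ points.*

**Proof.** In the Frobenius metric, $\Gamma$ is a compact $d$-dimensional submanifold of the sphere of radius $\sqrt{2k}$. We first choose the $Q_j$ so that its volume is large.

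For $Z\in O(k)$, put $G_j:=Q_kZ\cdots Q_jZ$. Let $R_j$ be the orthogonal map $H\mapsto G_jHG_j^\top$ on the $d$-dimensional space of skew-symmetric matrices, and let $J:=R_1+\dots+R_k$. The derivative of $f$ at $Z$ sends the tangent vector $ZH$ to $J(H)f(Z)$. Hence

$$\operatorname{vol}\Gamma=\int_{O(k)}\sqrt{\det(I+J^\top J)}\,dZ. \tag{2.4}$$

Let the $Q_j$ be independent and Haar distributed. For fixed $Z$, the same is true of the $G_j$, because $G_k=Q_kZ$ and $G_j=G_{j+1}Q_jZ$. Averaging a skew-symmetric matrix over conjugation by diagonal sign matrices gives zero, so $\mathbb ER_j=0$.

Let $\xi$ be an eigenvalue of $J^\top J$, chosen uniformly with multiplicity. In the expansions of $\operatorname{tr}J^\top J$ and $\operatorname{tr}(J^\top J)^2$, a term has mean zero if some index occurs exactly once. Every term is the trace of an orthogonal map and so is at most $d$. It follows that
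$$\mathbb E\xi=k,\qquad\mathbb E\xi^2\le3k^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(\xi\ge k/2)\ge(\mathbb E\xi)^2/(4\mathbb E\xi^2)\ge1/12$. By Jensen's inequality,

$$\mathbb E\sqrt{\det(I+J^\top J)}\ge\exp\Big(\frac d2\,\mathbb E\log(1+\xi)\Big)\ge(k/2)^{d/24}.$$

By (2.4), we can therefore fix the $Q_j$ so that $\operatorname{vol}\Gamma\ge(k/2)^{d/24}\operatorname{vol}O(k)$.

Let $\omega_j$ be the volume of the $j$-dimensional unit sphere. The spherical Crofton formula [10] states that a uniformly random subspace $\mathcal W$ of codimension $d$ satisfies

$$\mathbb E\,\#(\Gamma\cap\mathcal W)=\frac{2\operatorname{vol}\Gamma}{(2k)^{d/2}\,\omega_d}. \tag{2.5}$$

By Stirling's formula, $(c'/\sqrt j)^j\le\omega_j\le(c''/\sqrt j)^j$ for $j\ge1$, with absolute constants $c',c''>0$. The standard formula for the volume of $O(k)$ and the inequality $d\ge k^2/4$ give

$$\operatorname{vol}O(k)=2^{d/2}\omega_0\omega_1\cdots\omega_{k-1}\ge(c'/\sqrt k)^d,\qquad(2k)^{d/2}\omega_d\le(2\sqrt2\,c''/\sqrt k)^d .$$

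So the mean (2.5) is at least $(c\,k^{1/24})^d$ for an absolute $c>0$. Since the mean is finite, $\Gamma\cap\mathcal W$ is almost surely finite, and some $\mathcal W$ gives a finite count at least as large as the mean. $\square$

**Proof of Theorem 2.1.**

**[Part (a)]** Assume $\rho<\infty$, so that $E$ is finite. By Lemmas 2.2 and 2.3, there are lifts $C=\pi(\mathcal L_+)$ and $T=\pi'(\mathcal L'_+)$ of order $\mu\le3m$. In particular, $L$ and $\operatorname{span}T$ have dimension at most $\mu^2$.

A vector $z\in\operatorname{span}T$ is a unit vector of $T$ if and only if some $H\in\mathbb R^{\mu\times\mu}$ satisfies
$$z^\top z=1,\qquad HH^\top\in\mathcal L',\qquad\pi'(HH^\top)=z.$$
Put $P_z:=I-zz^\top$. Since $T$ is pointed, such a $z$ spans an extreme ray of $T$ if and only if
$$Y_1,Y_2\in\mathcal L'_+,\quad P_z\pi'(Y_1+Y_2)=0\ \Longrightarrow\ P_z\pi'(Y_1)=0,$$
and it lies outside $\Pi C$ if and only if
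$$Y\in\mathcal L_+,\quad P_z\Pi\pi(Y)=0\ \Longrightarrow\ \Pi\pi(Y)=0.$$
These are two vanishing conditions. Thus $E$ is a projection of a set covered by Lemma 2.4 with $N=2\mu^2$, and $\#E\le N^{c_0N}$. By Lemma 2.2,
$$\rho\le N^{c_0N}+\mu^2+1\le m^{c_2m^2}.$$

**[Part (b)]** Let $k:=\lfloor m/11\rfloor\ge2$. Take $Q_j,f,\Gamma,\mathcal W$ from Lemma 2.5, with $f$ defined on all $(k\times k)$ matrices by the same formula. For $a=(Z,Z')\in\mathcal W$, put
$$D(a):=\operatorname{diag}(Z,Z^\top,Z'),\qquad\|a\|^2:=\|D(a)\|_F^2/(3k).$$
Using this norm, identify $\mathcal W$ with Euclidean $\mathbb R^n$, where $n=2k^2-d\le m^2$. The finite set $F:=\Gamma\cap\mathcal W$ lies on the unit sphere. We shall describe the unit ball minus $F$ by a matrix inequality of order $11k$.

*Step 1: the matrix inequality.* Introduce unknowns $Y\in\mathbb S^{3k}$, $\tau\in\mathbb R$ and $W,V\in\mathbb R^{3k\times k}$. Split the $j$th columns of $W$ and $V$ into three vectors of $\mathbb R^k$, written $(w_j,w_j',w_j'')$ and $(v_j,v_j',v_j'')$. Impose

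$$\begin{pmatrix}I_{3k}&D(a)^\top&W\\ D(a)&Y&V\\ W^\top&V^\top&\tau I_k\end{pmatrix}\succeq0,\qquad\operatorname{tr}Y=3k, \tag{2.6}$$

$$w_{j+1}=Q_jv_j\quad(1\le j<k),\qquad w_1'=v_1,\qquad w_1''=w_1. \tag{2.7}$$

Put $\sigma:=(v_1'-w_1,\ Q_kv_k-v_1'')\in\mathbb R^{2k}$. With further unknowns $\theta_0,\dots,\theta_{2k}$, impose

$$\begin{pmatrix}\sigma_i+\theta_{i-1}&\theta_i\\ \theta_i&\tau\end{pmatrix}\succeq0\quad(i=1,\dots,2k),\qquad\theta_0=0,\quad\theta_{2k}=1. \tag{2.8}$$

The matrices have total order $7k+4k=11k$. The use of a large diagonal block to express a range condition comes from [13,15], and chains like (2.8) are familiar from examples of high singularity degree [17].

If $\sigma=0$, then (2.8) gives successively $\theta_1=\dots=\theta_{2k}=0$, so it has no solution. If the first nonzero entry $\sigma_i$ of $\sigma$ is positive, then (2.8) is solvable for all large $\tau$. Indeed, take $\theta_j=0$ for $j<i$ and $\theta_j=1+|\sigma_{j+1}|$ for $i\le j<2k$.

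*Step 2: system (2.6)–(2.8) is solvable exactly for $a\in B:=\{a\mid\|a\|\le1\}\setminus F$.* Write $D=D(a)$. By a Schur complement, (2.6) is equivalent to

$$\begin{pmatrix}Y-DD^\top&V-DW\\ (V-DW)^\top&\tau I_k-W^\top W\end{pmatrix}\succeq0,\qquad\operatorname{tr}(Y-DD^\top)=3k(1-\|a\|^2). \tag{2.9}$$

There is no solution if $\|a\|>1$.

If $\|a\|<1$, take $Y=DD^\top+(1-\|a\|^2)I$ and $W=0$. Let $V$ be zero except that $v_1'$ is the first unit vector. Then (2.7) holds, $\sigma_1=1$, and (2.8) and (2.9) can be satisfied with $\tau$ large.

If $\|a\|=1$, then (2.9) forces $Y=DD^\top$ and $V=DW$. Conversely, these equalities give (2.9) for any $W$ and all large $\tau$. Together with (2.7), they leave $w_1$ free and yield
$$\sigma=\big((Z^\top Z-I)w_1,\ (f(Z)-Z')w_1\big).$$
For $a\in F$ this is zero, so there is no solution. For $a\notin F$, some $w_1$ gives $\sigma\ne0$. After changing the sign of $w_1$ if necessary, the first nonzero entry of $\sigma$ is positive, and a solution exists.

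*Step 3: the uncertainty set.* Homogenize with a new unknown $t$: replace the block $I_{3k}$ by $tI_{3k}$, and require $\operatorname{tr}Y=3kt$ and $\theta_{2k}=t$. As the unknowns range over the solutions of the linear equations, the block diagonal matrices formed from (2.6) and (2.8) fill a subspace $\mathcal L\subset\mathbb S^{11k}$. Both $a$ and $t$ are linear functions of the matrix.

On $\mathcal L_+$ we have $t\ge0$, and $t=0$ forces $D(a)=0$. By Step 2, the image of $\mathcal L_+$ under $(a,t)$ is therefore $\mathbb R_+(B\times\{1\})$.

Let $U_1$ be the set of trace-one members of $\mathcal L_+$, written in affine coordinates $u$ on the trace-one hyperplane of $\mathcal L$. It is a nonempty compact set of the form (1.1), and adding an identity block raises its order to $m$. Take the single constraint
$$a(u)^\top x\le t(u),\qquad\forall u\in U_1.$$
Its solution set is the polar of $B$, which is the unit ball. Since $B$ is convex and contains $0$, its characteristic cone is $\mathbb R_+(B\times\{1\})$.

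This is the second-order cone with exactly $\#F$ extreme rays deleted, apart from the origin. By Lemmas 2.2 and 2.5, $\rho=\#F$ is finite and
$$\log\rho\ge\frac{k(k-1)}2\Big(\frac{\log k}{24}+\log c\Big)\ge c_1m^2\log m$$
for all large $m$. $\square$

The infinite case in Theorem 2.1(a) cannot be omitted.

**Example 2.6** (*No Finite Repair*). Let $U_1$ consist of all $u\in\mathbb R^3$ for which the symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $1-u^1,1-u^2,1-u^3$ is positive semidefinite. Consider the constraint $u^\top x\le0$, $u\in U_1$. Then $C=S\times\mathbb R_+$ with $S:=\mathbb R_+U_1$.

Passing to Gram vectors shows that $S$ consists of the triples of squared distances between three points on a sphere of arbitrary radius. Its closure consists of all triples of squared distances, that is,
$$\operatorname{cl}S=\{(G_{11},\ G_{22},\ G_{11}+G_{22}-2G_{12})\mid G\in\mathbb S^2,\ G\succeq0\}.$$
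The extreme rays of this cone correspond to collinear triples. Three distinct collinear points lie on no sphere, so $E$ is infinite and $\rho=\infty$.

## 3. Applications to robust multiobjective optimization

Consider the robust linear multiobjective problem

$$\min\{(\wp_1^\top x,\dots,\wp_p^\top x)\mid x\in X\}. \tag{RP}$$

A point $\bar x\in X$ is a *weakly Pareto solution* if no feasible point improves every objective strictly, that is, if (i) fails for $r_l=\wp_l^\top\bar x$. We call $\bar x$ *certified* if (ii) holds for these $r_l$. When $C$ is closed, the two notions agree, which is the optimality characterization of [4]. In general, let $\mathcal N$ be the set of weakly Pareto solutions that are not certified.

**Theorem 3.1** (*Uncertified Solutions*). *There are absolute constants $c_3,c_4>0$ with the following properties.*

(a) *If* (SR) *has order $m\ge2$, then $\mathcal N$ has at most $(m+p)^{c_4(m^2+p)}$ connected components.*

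(b) *For every sufficiently large $m$, there is a problem* (RP) *of order $m$, with $q=1$ and $p=n\le m^2$, for which $\mathcal N$ is finite and $\#\mathcal N\ge m^{c_3m^2}$. Certifying all its weakly Pareto solutions requires exactly $\#\mathcal N$ cuts.*

*In particular, among problems of order $m$ with $p\le m^2$, the largest finite value of $\#\mathcal N$ is $m^{\Theta(m^2)}$.*

**Proof.** (a) Use the lifts $C=\pi(\mathcal L_+)$ and $T=\pi'(\mathcal L'_+)$ of order $\mu\le3m$. The set $\mathcal N$ is invariant under translations orthogonal to all $a_j^i$ and $\wp_l$. We may therefore restrict $x$ to the span of these vectors, which has dimension at most $\mu^2+p$. Put $\zeta_l(x):=(\wp_l,\wp_l^\top x)$.

A point $x$ belongs to $X$ if and only if
$$Y\in\mathcal L_+,\quad\theta\ge0,\quad(x,-1)^\top\pi(Y)=\theta\ \Longrightarrow\ \theta=0.$$
By (2.1), a feasible $x$ is not certified if and only if
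$$Y\in\mathcal L_+,\quad\nu'\in\mathbb R^p_+,\quad\pi(Y)+\sum_l\nu_l'\zeta_l(x)=0\ \Longrightarrow\ \nu'=0.$$
These are vanishing conditions, with $\theta$ and the $\nu_l'$ as blocks of size one. Again by (2.1), a feasible $x$ is weakly Pareto if and only if there are $\nu,\eta\in\mathbb R^p$ and $H\in\mathbb R^{\mu\times\mu}$ with
$$\nu_l=\eta_l^2\ \ \forall l,\qquad\sum_l\nu_l=1,\qquad HH^\top\in\mathcal L',\qquad\pi'(HH^\top)=-\Pi\sum_l\nu_l\zeta_l(x).$$
These equations have degree at most two. Apply Lemma 2.4 with $N=2\mu^2+3p$ and project onto $x$.

(b) Take the system and the set $F$ from the proof of Theorem 2.1(b). Choose a vector $e$, orthogonal to no point of $F$, such that $F_+:=\{a\in F\mid e^\top a>0\}$ contains at least half of $F$. In the hyperplane $e^\top a=1$, choose an $(n-1)$-simplex containing all points $a/e^\top a$ with $a\in F_+$. Let $-\wp_1,\dots,-\wp_n$ be its vertices.

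For $\nu$ in the unit simplex, the vector $a_\nu:=-\sum_l\nu_l\wp_l$ is nonzero. For $\|x\|\le1$, the pair $(a_\nu,a_\nu^\top x)$ lies in the second-order cone $\operatorname{cl}C$ exactly when $x=a_\nu/\|a_\nu\|$. By (2.1), the weakly Pareto solutions are therefore the unit vectors of $\operatorname{cone}\{-\wp_l\}$. Such a solution $x$ is certified exactly when $(x,1)\in C$. Hence $\mathcal N=F_+$.

For $x\in F_+$, the vector $(x,1)$ spans an extreme ray of $\operatorname{cl}C$. So $x$ becomes certified precisely when a cut on that ray is appended. $\square$

Theorem 3.1(a) counts components rather than cuts. The following example shows why: for prescribed objectives, the least number of cuts can be finite and arbitrarily large while $m$, $n$ and $p$ stay fixed.

**Example 3.2** (*Two Objectives*). Let $0<\gamma<1$ and $K:=\{(v,t)\in\mathbb R^2\times\mathbb R\mid\|v\|\le t\}$. For $x=(x',x_4,x'')\in\mathbb R^3\times\mathbb R\times\mathbb R^2$, minimize the two coordinates of $-x''$ subject to

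$$y^\top x'+hx_4\le0\quad\forall (y,h):\ y\in K,\ y_3^2\le h\le1,$$
$$-(\gamma v,1)^\top x'+v^\top x''\le1\quad\forall v:\ \|v\|\le1.$$

This system has order $5+2=7$. The cone $\operatorname{cl}C$ is the image of the tuples with $y,(v,t)\in K$ and $h,\lambda\ge0$ under
$$(y,h,v,t,\lambda)\mapsto\big(y-(\gamma v,t),\ h,\ v,\ t+\lambda\big).$$
This image is closed because no nonzero tuple is sent to zero. The cone $C$ is the image of the tuples with $h>0$ or $y=0$.

The projection of $X$ onto $x''$ is the unit disc. So the weakly Pareto solutions are the feasible points with $x''=v$, where $v\ge0$ and $\|v\|=1$. After cuts are appended, such a point is certified exactly when $(0,0,v,1)$ belongs to the enlarged cone.

The only tuple sent to $(0,0,v,1)$ has $y=(\gamma v,1)$ and $h=0$. Fix a tuple for each cut. Since $h=0$, the contribution from $C$ has $y=0$, so the $y$-components of the cuts must generate every $(\gamma v,1)$. Conversely, any vectors $y\in K$ that generate them all give cuts $y^\top x'\le0$ that suffice.

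The least number of cuts is thus the least number of points of the unit disc whose convex hull contains the quarter circle $\{\gamma v\mid v\ge0,\ \|v\|=1\}$. This number is finite because $\gamma<1$. A point $w$ of the disc satisfies $w^\top v\ge\gamma$ on an arc of unit vectors $v$ of length at most $2\arccos\gamma$. So the number is at least $\pi/(4\arccos\gamma)$, which tends to infinity as $\gamma\to1$.

The constants in our theorems have not been optimized. The extremal systems have real data chosen probabilistically, and their dimension grows like $m^2$. We do not determine the sharp growth for fixed $n$ in Theorem 2.1 or for fixed $p$ in Theorem 3.1.
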